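# Self-triggered Network Coordination under Jamming and Deception: An Exact Cut Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Senejohnny, Tesi and De Persis proved that a self-triggered ternary protocol brings an undirected network of integrators to practical consensus when every link suffers Denial-of-Service (DoS) of intensity $\alpha<1$. We extend their theorem to an attacker who also has full control of a fixed, unknown set of links. When the remaining links are only jammed, the unchanged protocol guarantees practical consensus if and only if a cut condition holds. Stronger DoS affects the accuracy but not the condition. Any $f$ compromised links are tolerated when the edge connectivity exceeds $2f$, and no deterministic protocol based on relative measurements can do with less. A variant with memory and a common time origin attains any prescribed accuracy, even if the remaining links are also falsified with an intensity $\beta$ such that $\alpha+2\beta<1$. With compromised links the agreement value may drift. We prove that this is unavoidable for deterministic anonymous protocols that use relative measurements and do not know the network, and that one reference node removes the drift.

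## I. Introduction

A control system that operates over a network can be attacked by blocking its packets or by altering them. The first threat is known as Denial-of-Service (DoS), the second as deception. The two can be combined, since jamming the sound links gives more weight to the data on the corrupted ones. This paper studies such combined attacks on consensus networks.

Our starting point is the work of Senejohnny, Tesi and De Persis [1]. They adapt the edge-based ternary protocol of De Persis and Frasca [2] to the DoS model of [3]. If the DoS intensity is below one on each link, their protocol brings $n$ nodes within $\varepsilon(n-1)$ of one another, where $\varepsilon$ is a design parameter. They propose the combination of DoS and deception as a topic for further study. Cetinkaya et al. [4] later removed the limit on DoS frequency by randomizing the transmission times, still assuming that every received packet is genuine.

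False data have mainly been handled in three ways. The first is to discard extreme values [5], as has been done for self-triggered networks [6], [7] and for faulty links [8]. This keeps the states in their initial range, but needs graph properties that no amount of connectivity implies. The second is to relay data along many paths [9]–[11]. Edge connectivity $2f+1$ then suffices against $f$ corrupted links, but the nodes need identifiers or knowledge of the topology. The third is to bound the influence of each link by sign coupling [12], [13]. This is the closest to our approach. However, [12] and [13] do not treat self-triggered sampling under DoS, where the attacker also influences when each sound link is active.

We obtain three results for undirected networks of integrators with a fixed set of compromised links.

1. When the other links are only jammed, we give a necessary and sufficient cut condition for the protocol of [1] to guarantee practical consensus, with bounds on accuracy and time (Theorem 2). Without compromised links, the accuracy of [1] is recovered as a limit.
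2. Under the same cut condition, a protocol with memory and a common time origin attains accuracy $\varepsilon$. It also tolerates intermittent falsification of the other links (Theorem 3).
3. The resulting thresholds are optimal among deterministic protocols that use relative measurements. One conclusion of [1], convergence to a point, is lost when links are compromised. We show that such a protocol cannot retain it if it is anonymous and does not know the network (Theorem 4).

The main observation is that a self-triggered link stays active for a time proportional to the disagreement it measures, while DoS can keep it idle only for a bounded time. At large disagreement a jammed link therefore works at almost full strength. We combine this with an argument on sums of the largest states. That argument, and cut conditions of the present kind, come from adversarial load balancing [14], [15].

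Section II recalls the protocol and the theorem of [1], and Section III describes the attacks. Section IV contains the main results. Section V treats optimality and extensions. Section VI gives an example, and Section VII concludes.

## II. Self-triggered consensus network

### A. System definition

Let $\mathcal G=(\mathcal I,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes. Node $i$ has neighbor set $\mathcal N_i$ and degree $d^i$. We write $d$ for the largest degree and $\lambda$ for the edge connectivity. The nodes obey

$$\dot x^i=\sum_{j\in\mathcal N_i}u^{ij},\qquad u^{ij}\in\{-1,0,1\}. \tag{1}$$

Fix $\varepsilon>0$ and put

$$\mathcal D^{ij}:=x^j-x^i,\qquad \Delta^{ij}:=\frac{\varepsilon}{2(d^i+d^j)}\le\frac\varepsilon4 .$$

A communication attempt on the link $\{i,j\}$ is either denied or gives node $i$ a reading $\hat{\mathcal D}$. A genuine reading equals the current value of $\mathcal D^{ij}$.

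**Protocol A** [1]. Node $i$ makes its first attempt on each of its links at time $0$.

- If the attempt gives a reading with $|\hat{\mathcal D}|\ge\varepsilon$, the node sets $u^{ij}=\operatorname{sign}\hat{\mathcal D}$ and tries again after $|\hat{\mathcal D}|/(2(d^i+d^j))$ time units.
- Otherwise, it sets $u^{ij}=0$ and tries again after $\Delta^{ij}$ time units.

DoS affects both ends of a link alike. On a link that is never falsified, the two ends therefore act simultaneously. Moreover, $|\dot{\mathcal D}^{ij}|\le d^i+d^j$ whatever happens on the other links. Hence, while $u^{ij}\neq0$, the difference $\mathcal D^{ij}$ keeps the sign of the last reading and at least half of its magnitude. In particular, such a link satisfies

$$u^{ij}=-u^{ji},\qquad u^{ij}\,\mathcal D^{ij}\ge0 . \tag{2}$$

For $v\in\mathbb R^n$ and $S\subseteq\mathcal I$, let $v_S:=\sum_{i\in S}v^i$, $\bar v:=v_{\mathcal I}/n$ and $\operatorname{osc}v:=\max_iv^i-\min_iv^i$. The network *reaches $\delta$-consensus* if $\operatorname{osc}x(t)<\delta$ for all sufficiently large $t$. *Practical consensus* means that this holds with a $\delta$ independent of $x(0)$.

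### B. Reference result

The intensity $\alpha^{ij}$ in the next statement is defined in Section III.

**Theorem 1** ([1, Theorem 2]). *Suppose that no reading is falsified and that every link has DoS intensity $\alpha^{ij}<1$. Under Protocol A, $x$ converges in finite time to a point $x^*$ with $\operatorname{osc}x^*<\varepsilon(n-1)$.*

Its proof rests on the decrease of $x^\top x$, which a single false reading can destroy.

## III. Network Denial-of-Service and deception

### A. Attack characterization

An *attack signal* on a link is a union $\Xi$ of disjoint sets $\{a_k\}\cup[a_k,a_k+\tau_k)$ with $\tau_k\ge0$. We use the two restrictions of [1], [3].

**Assumption 1** (Frequency). There are $\eta\ge1$ and $\tau_f\in(0,\infty]$ such that every interval $[\tau,t]$ contains at most $\eta+(t-\tau)/\tau_f$ of the instants $a_k$.

**Assumption 2** (Duration). There are $\kappa\ge0$ and $\tau_d\in(1,\infty]$ such that $|\Xi\cap[\tau,t]|\le\kappa+(t-\tau)/\tau_d$ for every interval $[\tau,t]$.

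The *intensity* of such a signal on $\{i,j\}$ is $1/\tau_d+\Delta^{ij}/\tau_f$.

Each link carries a DoS signal and a deception signal. If an attempt falls in the deception signal, the attacker chooses its outcome separately at each end. The outcome may be any reading and message, or an apparent denial. Any other attempt is denied if it falls in the DoS signal, and is genuine otherwise.

The links are divided into three fixed classes, unknown to the nodes.

- *Compromised* links are subject to no restriction. Their number is $f$.
- *Unreliable* links are never falsified, but their DoS is arbitrary. Their number is $h$.
- On *persistent* links both signals satisfy Assumptions 1 and 2. The DoS intensity $\alpha^{ij}$ and the deception intensity $\beta^{ij}$ obey
$$\alpha^{ij}+2\beta^{ij}<1. \tag{3}$$

In Theorem 1 all links are persistent and never falsified. For a persistent link with DoS constants $\eta^{ij},\kappa^{ij}$, let

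$$\Phi^{ij}:=\frac{\kappa^{ij}+(\eta^{ij}+1)\Delta^{ij}}{1-\alpha^{ij}}\ \ge\ 2\Delta^{ij},$$

and let $\Phi$ be the largest of these numbers.

### B. The cut condition

Let $b^i$ be the number of compromised links at node $i$. For a nonempty proper set $S\subset\mathcal I$, let $g_S$ and $f_S$ count the persistent and the compromised links with exactly one end in $S$. Define

$$B_S:=\Big(1-\frac{|S|}{n}\Big)b_S+\frac{|S|}{n}\,b_{\mathcal I\setminus S}.$$

If $w^i$ is the total input that node $i$ applies on its compromised links, then $|w^i|\le b^i$, and so

$$w_S-|S|\,\bar w\le B_S . \tag{4}$$

Thus $B_S$ bounds the rate at which the attacker can pull $S$ away from the network mean. The cut condition is

$$B_S<g_S\quad\text{for every nonempty proper }S\subset\mathcal I. \tag{C}$$

When it holds, we set $\rho:=\max_S B_S/g_S<1$ and $g_{\min}:=\min_Sg_S\ge1$.

### C. Examples

If $f=0$, then (C) says that the persistent links connect the network, and $\rho=0$.

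In general,

$$b_S,\ b_{\mathcal I\setminus S},\ B_S\ \le\ 2f-f_S,\qquad g_S\ge\lambda-h-f_S . \tag{5}$$

Hence, wherever the attacked links are located, (C) holds if

$$\lambda>2f+h, \tag{6}$$

and then $\rho\le2f/(\lambda-h)$. Section VI shows that (C) can hold when (6) fails.

## IV. Resilient consensus

### A. Persistency of communication and of actuation

The first result is a counting form of [1, Proposition 2].

**Proposition 1.** *Let a signal on $\{i,j\}$ satisfy Assumptions 1 and 2 with intensity $\alpha$. Of $N$ consecutive instants spaced by $\Delta^{ij}$, at most $\alpha N+\eta+1+\kappa/\Delta^{ij}$ lie in the signal.*

*Proof.* Write $\Delta=\Delta^{ij}$. The instants span a window of length less than $N\Delta$. At most $\eta+1+N\Delta/\tau_f$ intervals of the signal meet this window. An interval containing $k$ of the instants covers at least $(k-1)\Delta$ of the window, and the total length covered is at most $\kappa+N\Delta/\tau_d$. Summing over the intervals gives the bound. ∎

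Consider Protocol A on a persistent link that is never falsified. By Proposition 1, a run of $N$ denied attempts has $N\Delta^{ij}\le\Phi^{ij}$. A denied attempt is thus followed by a successful one within $\Phi$ time units. We now turn this into a bound on the control effort.

**Proposition 2** (Persistency of actuation). *Under Protocol A, let $\{i,j\}$ be persistent and never falsified. Let $p\in(0,1)$ and*

$$\theta_p:=\varepsilon+4d\,\Phi\,\frac p{1-p}.$$

*If $\mathcal D^{ij}\ge\theta_p$ throughout $[\tau,t]$, then*

$$\int_\tau^t u^{ij}\ \ge\ p\Big(t-\tau-\tfrac32\Phi\Big).$$

*Proof.* By (2), $u^{ij}\in\{0,1\}$ on $[\tau,t]$. Call a maximal subinterval with $u^{ij}=0$ an idle period. Every successful attempt in $[\tau,t]$ sets $u^{ij}=1$ for at least $\theta_p/(4d)\ge\Phi p/(1-p)$ time units.

The first idle period lasts at most $\Delta^{ij}+\Phi\le\frac32\Phi$. Every later one begins with a denied attempt, so it lasts at most $\Phi$. It is also immediately preceded by a complete active period inside $[\tau,t]$. With $A:=\int_\tau^tu^{ij}$, the total idle time is therefore at most $\frac32\Phi+A(1-p)/p$. Hence $t-\tau\le\frac32\Phi+A/p$. ∎

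### B. $\delta$-consensus and convergence time

Call a nonempty proper set $S$ *$\theta$-separated* for $y\in\mathbb R^n$ if $y^j-y^i\ge\theta$ for all $j\in S$ and $i\notin S$. The next lemma shows that it is enough to control such sets. Its proof is in the Appendix.

**Lemma 1.** *Let $y:\mathbb R_{\ge0}\to\mathbb R^n$ be Lipschitz, and let $\theta,c>0$.*

*(a) Suppose that $y_{\mathcal I}\equiv0$ and that, for almost all $t$, every $\theta$-separated set satisfies $\dot y_S\le-c$. Then $\operatorname{osc}y(t)\le(n-1)\theta$ for all $t\ge\sum_i|y^i(0)|/(2c)$.*

*(b) Suppose that $y^{i_*}\equiv0$ for some node $i_*$ and that, for almost all $t$, every $\theta$-separated set not containing $i_*$ satisfies $\dot y_S\le-c$. Then $\max_iy^i(t)\le n\theta$ for all large $t$.*

We can now state the main result on Protocol A.

**Theorem 2** ($\delta$-consensus under DoS and deception). *Consider Protocol A, and suppose that the persistent links are never falsified.*

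*(i) Let (C) hold and let $p\in(\rho,1)$. For every initial condition and every attack,*

$$\operatorname{osc}x(t)<\delta_p:=(n-1)\Big(\varepsilon+12\,d\,\Phi\,\frac p{1-p}\Big)$$

*for all*

$$t\ge T_p:=\frac{\sum_i|x^i(0)-\bar x(0)|}{2(p-\rho)\,g_{\min}} .$$

*(ii) Let (C) fail. For every $M>0$ there are an initial condition and an attack such that $\operatorname{osc}x(t)\ge M$ for all $t$. No DoS on the persistent links is needed.*

*Proof.* (i) Put $\theta:=\theta_p$ and $Q:=\frac32p\Phi$. Proposition 2 bounds the effort of a link only on average. We first correct the state so that the bound holds at almost every instant.

Fix an ordered pair $(i,j)$ forming a persistent link. If $\mathcal D^{ij}(t)\le\theta$, set $q^{ij}(t):=0$. Otherwise, let $t_0\ge0$ be the left end of the maximal interval around $t$ on which $\mathcal D^{ij}>\theta$, and set

$$r^{ij}(t):=\max_{t_0\le\tau\le t}\int_\tau^t(p-u^{ij}),\qquad q^{ij}(t):=\min\{r^{ij}(t),\ \mathcal D^{ij}(t)-\theta\}.$$

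Proposition 2 gives $0\le q^{ij}\le r^{ij}\le Q$ on these intervals, and $q^{ij}(0)=0$. The function $q^{ij}$ is Lipschitz on each interval, with a common constant, and tends to zero wherever $\mathcal D^{ij}$ tends to $\theta$. It is therefore Lipschitz on $\mathbb R_{\ge0}$.

Suppose that $\mathcal D^{ij}(t)>\theta+Q$. Near $t$ we then have $q^{ij}=r^{ij}$ and $q^{ji}=0$. Also, $r^{ij}(t')\ge r^{ij}(t)+\int_t^{t'}(p-u^{ij})$ for $t'$ slightly larger than $t$. Hence, for almost all $t$,

$$\mathcal D^{ij}>\theta+Q\quad\Longrightarrow\quad u^{ij}+\dot q^{ij}-\dot q^{ji}\ge p. \tag{7}$$

Define the corrected state

$$y^i:=x^i-\bar x+\sum_j(q^{ij}-q^{ji}),$$

where the sum runs over the persistent links at $i$. Then $y$ is Lipschitz, $y_{\mathcal I}\equiv0$, $y^i(0)=x^i(0)-\bar x(0)$, and

$$|y^i-(x^i-\bar x)|\le dQ. \tag{8}$$

Let $\theta':=\theta+5dp\Phi$, and let $S$ be $\theta'$-separated for $y(t)$. By (8), every link with $j\in S$ and $i\notin S$ has

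$$\mathcal D^{ij}\ge\theta+2dp\Phi>\theta+Q .$$

The contributions to $\dot y_S$ are as follows.

- Links inside $S$ that are not compromised contribute zero, by antisymmetry.
- Each persistent link leaving $S$ contributes at most $-p$, by (7).
- Each unreliable link leaving $S$ contributes at most zero, by (2).
- The compromised links and the term $-|S|\bar x$ contribute $w_S-|S|\bar w$, because $\dot{\bar x}=\bar w$.

By (4), for almost all $t$,

$$\dot y_S\le-p\,g_S+B_S\le-(p-\rho)\,g_{\min}.$$

Lemma 1(a) gives $\operatorname{osc}y(t)\le(n-1)\theta'$ for $t\ge T_p$. Using (8) again,

$$\operatorname{osc}x(t)\le(n-1)\theta'+3dp\Phi\le(n-1)(\theta+8dp\Phi)<\delta_p .$$

(ii) Take $S$ with $B_S\ge g_S$. Let $x^i(0)=M$ on $S$ and $x^i(0)=0$ elsewhere. Deny the unreliable links forever. On the compromised links, always give the reading $\varepsilon$ to an end in $S$ and the reading $-\varepsilon$ to an end outside $S$. Then (4) is an equality, and

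$$\frac{d}{dt}\big(x_S-|S|\bar x\big)\ge B_S-g_S\ge0 .$$

The quantity $x_S-|S|\bar x$ is a positive multiple of the difference between the mean states of $S$ and of $\mathcal I\setminus S$. That difference therefore never falls below $M$. ∎

*Remark 1.* When $f=0$ we may let $p\downarrow0$, and $\delta_p$ tends to the accuracy $\varepsilon(n-1)$ of Theorem 1. For fixed $p$, the time $T_p$ is linear in the initial disagreement and depends neither on $\varepsilon$ nor on the DoS parameters.

### C. Accuracy

The factor $n-1$ in $\delta_p$ can be greatly reduced when the network has short disjoint paths.

**Proposition 3.** *Consider Protocol A, with persistent links that are never falsified. Let $m:=2f+1$. Suppose that any two nodes are joined by $m$ link-disjoint paths of length at most $\ell$ that avoid the unreliable links. Then the network reaches $\delta$-consensus with*

$$\delta=9m\ell\,(\varepsilon+72\,m\,d\,\Phi)\,\ln(11mn^2).$$

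The proof is in the Appendix. For general graphs, the product $n\Phi$ in Theorem 2 cannot be avoided.

**Proposition 4.** *Let $\{i_0,j_0\}$ be the only compromised link, let all other links be persistent, and let (C) hold. Let $R$ be the effective resistance between $i_0$ and $j_0$ when the persistent links are unit resistors. For every integer $N\ge1$ there is an attack, with $\Phi^{ij}=3N\Delta^{ij}$ and no falsification on the persistent links, under which Protocol A gives*

$$\limsup_{t\to\infty}\ \operatorname{osc}x(t)\ge N\varepsilon R/2 .$$

*Proof.* On each persistent link, let only every $N$-th attempt through and deny the others by pulses of zero length. Assumptions 1 and 2 hold with $\eta=2$, $\kappa=0$, $\tau_d=\infty$ and $\alpha^{ij}=1-1/N$, so $\Phi^{ij}=3N\Delta^{ij}$. On the compromised link, enforce $u^{i_0j_0}=1$ and $u^{j_0i_0}=-1$. The mean is then constant, and $x$ is bounded by Theorem 2. By (2),

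$$\frac d{dt}\,\frac{x^\top x}2=x^{i_0}-x^{j_0}-\sum_{\{i,j\}\text{ persistent}}|u^{ij}\mathcal D^{ij}| . \tag{9}$$

Fix a persistent link. Its successful attempts in $[0,T]$ number at most $1+T/(N\Delta^{ij})$. Let $l_k$ be the time within $[0,T]$ for which the $k$-th of them keeps the link active. During that time $|\mathcal D^{ij}|\ge(d^i+d^j)l_k$. With $\varphi^{ij}:=T^{-1}\int_0^Tu^{ij}$, the Cauchy–Schwarz inequality gives

$$\frac1T\int_0^T|u^{ij}\mathcal D^{ij}|\ \ge\ \frac{d^i+d^j}{T}\sum_kl_k^2\ \ge\ (1-o(1))\,\frac{N\varepsilon}2\,(\varphi^{ij})^2$$

as $T\to\infty$. Since $x$ is bounded, every limit point of $\varphi$ is a unit flow between $i_0$ and $j_0$. By Thomson's principle, the sum of squares of such a flow is at least $R$. Averaging (9) over $[0,T]$ completes the proof. ∎

For instance, take a ring of even size $n\ge6$ in which each node is linked to its two nearest nodes on either side. Add a compromised link between opposite nodes. Then $\rho\le1/2$. A unit flow between these nodes has total absolute value at least $n/4$ on $2n$ links, so $R\ge n/32$. Theorem 2 with $p=3/4$ and Proposition 4 both give the order $nN\varepsilon$.

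### D. Modified communication protocol

Protocol A has two weaknesses. Its accuracy deteriorates with $\Phi$, and one large false reading can lock a link for an arbitrarily long time. We remove both with an auxiliary state $z^i$, majority voting and a vanishing step. Vanishing steps have been used with sign coupling in [2] and [16].

**Protocol B.** Let $z^i(0)=x^i(0)$. Node $i$ needs to store only the offset $e^i:=z^i-x^i$, not $z^i$ itself. Starting from the common origin, time is divided into epochs $k=1,2,\dots$ of length $k$. The vector $z$ has a constant value $z_k$ during epoch $k$.

1. Attempts on $\{i,j\}$ occur at the multiples of $\Delta^{ij}$. A genuine attempt gives node $i$ the values $\mathcal D^{ij}$ and $e^j$, hence the difference $z^j-z^i=\mathcal D^{ij}+e^j-e^i$.
2. At the end of epoch $k$, node $i$ sets $v^{ij}_k=1$ if more than half of the differences obtained on $\{i,j\}$ in that epoch are positive. It sets $v^{ij}_k=-1$ if more than half are negative, and $v^{ij}_k=0$ otherwise. Then
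$$z^i_{k+1}=z^i_k+\frac1k\sum_{j\in\mathcal N_i}v^{ij}_k . \tag{10}$$
3. Node $i$ uses one fixed input $u^{ij}$ and leaves the others at zero. At each multiple of $\Delta^{ij}$, it sets this input to $\operatorname{sign}e^i$ if $|e^i|\ge\varepsilon/4$, and to zero otherwise.

The controls remain ternary, and both attempts and control updates keep the dwell times $\Delta^{ij}$. A node stores a fixed number of scalars per link. It needs no identifier and no knowledge of $n$, $f$ or the attack parameters.

**Theorem 3** (Attack-independent accuracy). *Consider Protocol B under any attack of Section III, including falsification of the persistent links.*

*(i) If (C) holds, the network reaches $\varepsilon$-consensus from every initial condition.*

*(ii) If (C) holds and $f=0$, then $x$ moreover converges to a point in finite time.*

*(iii) Suppose that (6) holds and that one node $i_*$ skips the update (10). Then the network reaches $\varepsilon$-consensus, and $x$ converges in finite time to a point whose entries are within $\varepsilon/3$ of $x^{i_*}(0)$.*

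*Proof. The votes.* Let a persistent link have $N$ attempts in epoch $k$. By Proposition 1, at most $\beta^{ij}N+O(1)$ of them are falsified and at least $(1-\alpha^{ij}-\beta^{ij})N-O(1)$ are genuine. By (3), the genuine values form a strict majority at both ends for all large $k$. Then

$$v_k^{ij}=\operatorname{sign}(z_k^j-z_k^i),$$

where $\operatorname{sign}0=0$. On an unreliable link, either this identity holds at both ends or both votes are zero.

*The auxiliary states.* Let $s_k:=\sum_{l<k}1/l$, which tends to infinity. Let $\zeta$ be the piecewise linear function with $\zeta(s_k)=z_k$. On $(s_k,s_{k+1})$ we have $\dot\zeta^i=\sum_jv^{ij}_k$ at every node that performs (10). Fix $\theta>0$ and take $k$ large, with $2d/k<\theta$. If $S$ is $\theta$-separated for $\zeta$ somewhere in this interval, then $z^j_k>z^i_k$ for all $j\in S$ and $i\notin S$.

In cases (i) and (ii), put $y^i:=\zeta^i-\bar\zeta$. For such a set $S$, the votes and (4) give $\dot y_S\le B_S-g_S\le-(1-\rho)g_{\min}$. Lemma 1(a) applies from a late enough starting time. Since $\theta$ is arbitrary, $\operatorname{osc}z_k\to0$. In case (ii) all votes are eventually antisymmetric, so $\bar z_k$ is eventually constant and $z_k$ converges.

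In case (iii), put $y^i:=\zeta^i-x^{i_*}(0)$. If $i_*\notin S$, then $\dot y_S\le b_S-g_S\le-1$ by (5) and (6). Lemma 1(b), applied to $y$ and in the same way to $-y$, gives $z^i_k\to x^{i_*}(0)$ for all $i$.

*The physical states.* Let $\Delta\le\varepsilon/4$ be the period of the input used by node $i$. From the first update of this input in an epoch, $|e^i|$ decreases at unit rate until an update finds $|e^i|<\varepsilon/4$. The node then rests until the epoch ends. Before the first update $|e^i|$ grows by at most $\Delta$, and at the end of epoch $k$ it jumps by at most $d/k$.

The epochs lengthen without bound, so the node comes to rest in infinitely many of them. If it does so in epoch $k$ with $k$ large, then $|e^i|<\varepsilon/4+d/k<\varepsilon/3$ throughout epoch $k+1$, and it comes to rest again. Hence $|e^i|<\varepsilon/3$ for all large times. Together with $\operatorname{osc}z_k\to0$, this gives $\varepsilon$-consensus.

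Finally, suppose that $z^i_k$ converges. Each move of $x^i$ has size $\Delta$ and does not pass the value of $z^i$ that triggered it. Two consecutive moves in opposite directions therefore require a change of at least $\varepsilon/4$ in $z^i$. So all late moves have the same direction. Since $x^i$ is bounded, there are finitely many. ∎

*Remark 2.* Without deception, protocols with memory can even compute the exact average [17]. The content of Theorem 3 is that a prescribed accuracy survives deception. We do not claim a bound on its convergence time.

## V. Discussion and extensions

### A. Optimality of the conditions

Call a protocol *relative* if it is deterministic and causal, and accesses the states only through readings of the differences $\mathcal D^{ij}$. It may use unlimited memory, arbitrary messages, identifiers and knowledge of the graph. Some restriction on absolute measurements is needed, since otherwise all nodes could simply move to zero.

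Call a relative protocol *anonymous* if every node of every network runs the same rule. This rule may depend only on time, on a local numbering of the links, on the degrees of the node and its neighbors, and on what the node receives. Protocol A, and Protocol B without a reference node, are anonymous.

**Theorem 4.**

*(i) Suppose that $\lambda\le2f+h$. For every relative protocol and every $\delta$, there are an initial condition and an attack that prevent $\delta$-consensus. The attack uses at most $f$ compromised and $h$ unreliable links, and leaves the others untouched.*

*(ii) Suppose that $\mathcal G$ has a bridge $\{i,j\}$, and let $\alpha,\beta\ge0$ satisfy $\alpha+2\beta=1$. Consider a relative protocol whose attempts on the bridge are at least $\Delta^{ij}$ apart. For every $\delta$, there are an initial condition and an attack on the bridge alone, with intensities $\alpha$ and $\beta$, that prevent $\delta$-consensus.*

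*(iii) Let $m\ge1$. Suppose that an anonymous protocol guarantees practical consensus on every $2m$-edge-connected network under the hypotheses of Theorem 1. Then there is a $2m$-edge-connected network in which one compromised link can prevent $x(t)$ from converging, even though all initial states are equal.*

*Proof.* (i) We use an indistinguishability argument of the kind found in [9] and [18]. Take a set $S$ with at most $2f+h$ links leaving it. Deny up to $h$ of them forever, and split the rest into sets $F_1$ and $F_2$ of at most $f$ links each. Consider two scenarios, in which messages are left intact.

- In the first, $x(0)=0$. The readings on $F_1$ are altered as if the states in $S$ were larger by $2\delta$.
- In the second, $x^i(0)=2\delta$ on $S$ and $x^i(0)=0$ elsewhere. The readings on $F_2$ are altered as if the states in $S$ were smaller by $2\delta$.

Every node receives the same data in both scenarios and applies the same controls. The two trajectories thus differ by $2\delta$ on $S$ and agree elsewhere. They cannot both reach $\delta$-consensus.

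(ii) Let $S$ be one side of the bridge. Deny the $k$-th attempt when $\lfloor k\alpha\rfloor>\lfloor(k-1)\alpha\rfloor$. Assign the remaining attempts alternately to two classes, which take the roles of $F_1$ and $F_2$. Among $N$ consecutive attempts, at most $\alpha N+1$ are denied and at most $\beta N+1$ belong to either class. The corresponding pulse trains satisfy Assumptions 1 and 2 with $\eta=2$, $\kappa=0$, $\tau_d=\infty$ and the required intensities. The argument of (i) applies.

(iii) See the Appendix. ∎

### B. Comparison with classic connectivity conditions

Rules that discard extreme values need local redundancy [5]. Consider the hypercube of dimension $k$, with the two halves of one coordinate starting at different values. Each node has a single neighbor in the other half. A rule that discards the most extreme value on each side never moves, even without an attack.

The hypercube has $\lambda=k$, so Protocol A tolerates $\lfloor(k-1)/2\rfloor$ compromised links, together with DoS of any intensity below one on all the others. Any two of its nodes are joined by $k$ disjoint paths of length at most $k+2$ [19]. Proposition 3 therefore gives an accuracy of $\varepsilon+\Phi$ times a polynomial in $\log n$. On the other hand, the rules of [5]–[8] keep the states in their initial range, which Protocol A does not.

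The length of the active periods is essential here. Suppose that attempts were periodic and that each denial switched the link off for one period. DoS of intensity $\alpha$ could then idle every persistent link for a fraction $\alpha$ of the time. The attack of Theorem 2(ii) would make the states diverge whenever $B_S>(1-\alpha)g_S$. Self-triggering removes the factor $1-\alpha$.

### C. Protecting the agreement value

Theorem 3(iii) prevents drift by means of a reference node. There are two other cases in which the agreement value can be protected.

*Consistent deception.* Suppose that every falsified attempt is either denied at both ends or gives them opposite differences, as when a shared relative sensor is spoofed. Then $w_{\mathcal I}=0$ and $w_S\le f_S$, which replaces (4). Theorem 2 and Theorem 3(i) hold with $f_S$ in place of $B_S$. For Theorem 2(ii), one falsifies only the compromised links that leave $S$. The mean of $x$ under Protocol A, and of $z$ under Protocol B, is constant. In particular, if $f_S<g_S$ for all $S$, Protocol B stops in finite time within $\varepsilon/3$ of the initial average.

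*Known network size.* Suppose that the nodes know $n$ and a bound $f$ on the number of compromised links, and that $\lambda>3f+h$. Following the median protocol of [13], add to (10) the term

$$\frac{2f+1}{nk}\,\operatorname{sign}\big(x^i(0)-z^i_k\big).$$

This raises $\dot y_S$ by at most $f+\frac12$, while $g_S-B_S\ge f+1$ by (5). The proof of Theorem 3(i) thus still applies. For large $k$, the sum of the $z^i_k$ decreases by at least $1/k$ whenever all of them exceed $\max_ix^i(0)$, and symmetrically from below. Since the steps and $\operatorname{osc}z_k$ tend to zero and $\sum_k1/k=\infty$, all limit points of $z^i_k$ lie in the initial range.

## VI. A numerical example

The figures in this section are obtained from the formulas above. Take a ring of $n=40$ nodes in which each node is linked to its two nearest nodes on either side. Then $d=4$ and $\Delta^{ij}=\Delta=\varepsilon/16$. Let the DoS on each link have $\eta=1$, $\kappa=2\Delta$, $\tau_d=2$ and $\tau_f=10\Delta$. This gives $\alpha=0.6$ and $\Phi=5\varepsilon/8$.

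A cut contains a positive even number of links between consecutive nodes. Unless it contains all of them, each maximal run of such links brings two longer links into the cut. Hence a cut isolating one node has four links, and every other cut has at least six.

Let two links be compromised, so that (6) fails. If they share a node, then $B_S=g_S=2$ for that node, and Protocol A can be defeated. If they do not, a single node has $B_S\le1.05$ and $g_S\ge3$. Every other cut has $B_S/g_S\le(4-f_S)/(6-f_S)\le2/3$. Thus (C) holds with $\rho\le2/3$ and $g_{\min}=3$.

In the second case, take initial states in $[0,1]$ and $p=3/4$. Theorem 2 gives $\operatorname{osc}x(t)<3549\,\varepsilon$ for all $t\ge40$, whatever the value of $\varepsilon$. Protocol B reaches accuracy $\varepsilon$, even if each of the other 78 links is also falsified with an intensity below $0.2$.

## VII. Concluding remarks

We have determined exactly which fixed sets of compromised links the protocol of [1] tolerates when the other links are jammed. In terms of edge connectivity, no relative protocol tolerates more. A modified protocol makes the accuracy independent of the attack and also withstands intermittent falsification.

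We do not know whether the logarithm in Proposition 3 is needed. Nor do we know the least connectivity at which anonymous nodes that know $n$ can keep the agreement value in the initial range. Compromised links that change with time are a further topic of interest.

## Appendix

*Proof of Lemma 1.* Put $c_k:=\theta k(n-k)/2$ in case (a), and $c_k:=\theta k(2n-k)/2$ in case (b). In both cases $c_0=0$, $c_k\ge0$ and $2c_k-c_{k-1}-c_{k+1}=\theta$. Define

$$U(t):=\max_{S\subseteq\mathcal I}\big(y_S(t)-c_{|S|}\big)\ge0 .$$

Suppose that $U(t)>0$, and let $S$ be a maximizer, of size $k\ge1$. Removing a node cannot increase the value, so $y^j\ge c_k-c_{k-1}$ for $j\in S$. In case (a), $S\ne\mathcal I$ because $y_{\mathcal I}-c_n=0$. In case (b), $c_k-c_{k-1}>0$, so $i_*\notin S$. Adding a node cannot increase the value either, so $y^i\le c_{k+1}-c_k$ for $i\notin S$. Hence $S$ is $\theta$-separated.

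The function $U$ is a maximum of finitely many Lipschitz functions. At almost every $t$, its derivative equals $\dot y_S$ for every maximizer $S$. Therefore $\dot U\le-c$ almost everywhere on $\{U>0\}$, and $U(t)=0$ for all $t\ge U(0)/c$.

In case (a), $U(0)\le\frac12\sum_i|y^i(0)|$. Once $U=0$, the sets $\{i\}$ and $\mathcal I\setminus\{i\}$ give $|y^i|\le\theta(n-1)/2$. In case (b), the set $\{i\}$ gives $y^i\le c_1<n\theta$. ∎

*Proof of Proposition 3.* We use an exponential potential, a standard tool in load balancing [20]. Put

$$\nu:=\frac1{9m},\qquad T:=\frac{2\Phi}\nu,\qquad \vartheta:=\varepsilon+\frac{8d\Phi}\nu,\qquad H:=\frac{\ell\vartheta}\nu ,$$

and let $W_\pm:=\sum_ie^{\pm x^i/H}$. By (2),

$$H\dot W_+=\sum_iw^ie^{x^i/H}-\sum_{\{i,j\}\text{ not compromised}}|u^{ij}|\,\big|e^{x^j/H}-e^{x^i/H}\big| . \tag{11}$$

Suppose that $\operatorname{osc}x(t)\ge H\ln(1/\nu)$. Let $E^i:=e^{x^i(t)/H}$ and $E:=\max_iE^i$, so that $\min_iE^i\le\nu E$. We have $dT/H\le\nu/(4\ell)$. On $[t,t+T]$, each $e^{x^i/H}$ therefore stays within $\nu E/(2\ell)$ of $E^i$.

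We claim that every persistent link satisfies

$$\frac1T\int_t^{t+T}|u^{ij}|\,\big|e^{x^j/H}-e^{x^i/H}\big|\ \ge\ (1-2\nu)\Big(|E^j-E^i|-\frac{\nu E}\ell\Big). \tag{12}$$

We may assume that the right side is positive. Since $|E^j-E^i|\le E|\mathcal D^{ij}(t)|/H$, this forces $|\mathcal D^{ij}(t)|>\vartheta$. Then $|\mathcal D^{ij}|\ge\vartheta-2dT\ge\theta_{1-\nu}$ on the whole window. By Proposition 2, the link is active for at least $(1-2\nu)T$ time units, which proves (12).

Sum (12) over the persistent links of the $m$ paths between a highest and a lowest node at time $t$. Along each path the quantities $|E^j-E^i|$ add up to at least $(1-\nu)E$. The time average of the second sum in (11) is thus at least

$$m(1-2\nu)^2E-\sum_{\{i,j\}\text{ compromised}}|E^j-E^i| .$$

The first sum in (11) is at most $f\nu E+\sum_{\{i,j\}\text{ compromised}}(E^i+E^j)$. Since $E^i+E^j+|E^j-E^i|\le2E$, we obtain

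$$\frac HT\big(W_+(t+T)-W_+(t)\big)\le\big(2f+f\nu-m+4m\nu\big)E\le-\frac E2\le-\frac{W_+(t)}{2n}.$$

By symmetry, the same final bound holds for $W_-$.

Let $\Lambda:=H\ln(W_+W_-)$ and $\Lambda_*:=H\ln(9mn^2)$. Then $\operatorname{osc}x\le\Lambda\le\operatorname{osc}x+2H\ln n$. If $\Lambda(t)\ge\Lambda_*$, the estimate above applies and gives $\Lambda(t+T)\le\Lambda(t)-T/n$. Over any window of length $T$, the function $\Lambda$ changes by at most $2dT$.

Hence $\Lambda<\Lambda_*+2dT$ at all large multiples of $T$, and $\Lambda<\Lambda_*+4dT$ at all large times. Since $4dT\le H/9$ and $9e^{1/9}<11$, we conclude that eventually $\operatorname{osc}x<H\ln(11mn^2)=\delta$. ∎

*Proof of Theorem 4(iii).* We use a covering argument in the manner of [21], [22]. Let $C(N)$ be the ring on $\mathbb Z_N$ in which each node is linked to its $m$ nearest nodes on either side. For $N>2m$ it is $2m$-edge-connected [23]. Let $N:=2m+2$, and let $\mathcal G$ be $C(N)$ with the extra link $\{0,m+1\}$. This link will be compromised.

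Form a chain of copies of $C(mN)$, indexed by $c\in\mathbb Z$. For each $i\equiv0\pmod N$, join node $i$ of copy $c$ to node $i+m+1$ of copy $c+1$. Reduction modulo $N$ maps the chain onto $\mathcal G$ and is bijective on the links at each node. We use it to carry the local numberings of $\mathcal G$ to the chain.

Start all nodes of copy $c$ at a value $\xi_c$. Deny the links between copies $c$ and $c+1$ during $[k\varepsilon,(k+1)\varepsilon)$ whenever $k\equiv c\pmod 2$. This DoS has $\tau_d=2$ and $\tau_f=2\varepsilon$, so its intensity is at most $5/8$. At any time, each copy can communicate with only one other copy. The evolution of copy $0$ up to time $K\varepsilon$ therefore depends only on the $\xi_c$ with $|c|\le K$.

By symmetry, nodes of one copy that agree modulo $N$ behave identically. The attacker can thus reproduce in $\mathcal G$ the evolution of copy $0$. It shows node $0$ what that copy receives from copy $1$, and shows node $m+1$ what it receives from copy $-1$. It remains to choose $\xi$ so that the state $X(t)$ of node $0$ in copy $0$ has no limit.

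Suppose that $\xi$ has been fixed on $[-K,K]$. Extend it to a sequence of period $4K+4$ in which the same block, raised by $M$, is centered at $c=2K+2$. The periodic chain behaves like a closed ring of $4K+4$ copies. This finite network is $2m$-edge-connected, since a cut either splits a copy or contains two groups of $m$ links between copies. By hypothesis, it reaches $\delta$-consensus for some $\delta$ independent of $M$.

Take $M=\delta+2$. At time $K\varepsilon$, the nodes numbered $0$ in copies $0$ and $2K+2$ differ by exactly $M$, because the protocol is relative. At some later time $K'\varepsilon$, with $K'$ an integer, they differ by less than $\delta$. One of them has therefore moved by more than $1$. Center the sequence at that copy, subtracting $M$ if it is the second one, and fix $\xi$ on $[-K',K']$ accordingly. This extends the previous block and ensures

$$|X(K'\varepsilon)-X(K\varepsilon)|>1 .$$

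Starting from $K=0$ and repeating this step defines $\xi$ on all of $\mathbb Z$. For this sequence, $X$ does not converge. ∎
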